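\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\w}{\bm{w}}
\newcommand{\ub}{\bm{u}}
\newcommand{\eb}{\bm{e}}
\newcommand{\mb}{\bm{m}}
\newcommand{\z}{\bm{z}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rP}{\stackrel{P}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}

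\title{The Price of One-vs-All:\\ Fundamental Limits of Classification with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to train a classifier with $k$ classes is to solve $k$ separate one-vs-all problems. Whether this loses accuracy when the binary learners are good enough has long been debated. We determine the smallest test error of \emph{any} one-vs-all scheme, with no restriction on the binary learners, in the multinomial logit model with Gaussian features. The number of classes $k$ and the dimension $d$ diverge, possibly with $k\gg d$, and there are $n=\alpha kd$ samples. The optimal error is given by one scalar equation and is attained by linear classifiers. As a consequence, no one-vs-all scheme beats plain class averaging run on $2\zeta(3)\approx2.404$ times as many samples. Joint training has no such ceiling. With noiseless labels, the best one-vs-all error decays as $(2\pi\zeta(3)\alpha)^{-1/2}$, whereas the multiclass SVM has error at most $1/\alpha$. For arbitrary feature distributions, we show that one-vs-all needs order $k^2d/\epsilon$ samples to reach error $\epsilon$, against $kd/\epsilon$ for joint training. The main technical step shows that, to a binary learner, the competing classes act as independent Gumbel noise.
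\end{abstract}

\section{Introduction}
Retrieval, recommendation and tagging systems choose among very many labels. The simplest way to train them is one-vs-all (OVA): fit one binary classifier per class, and predict the class with the highest score. The binary problems can be solved in parallel, which makes the method attractive at scale \cite{dismec}. Rifkin and Klautau \cite{RK} argued that it is also as accurate as any other approach, provided that the binary classifiers are well tuned. This raises basic questions: \emph{What is the best accuracy that one-vs-all can reach? Which binary learner reaches it? How many more samples does it need than joint training?}

Thrampoulidis, Oymak and Soltanolkotabi \cite{TOS} began the precise high-dimensional study of multiclass classification with two OVA methods, class averaging and least-squares. For a balanced Gaussian mixture with random means they proved that averaging is Bayes optimal, so one-vs-all costs nothing there. For the multinomial logit model (MLM), joint cross-entropy training beat both methods in their experiments. They asked about other OVA classifiers and about the regime of many classes. However, an analysis of one loss at a time cannot tell whether the deficit comes from the binary learner or from the reduction itself.

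\head{Contributions.}We show that the reduction itself loses accuracy, and we compute its exact limit. The binary learners may be nonlinear and computationally unbounded, and they may know the data model.

\noindent$\bullet$~For the MLM with many classes, we find the optimal OVA learning curve and a scheme that attains it (Theorem \ref{thm:main}). The lower bound survives any tuning that passes $o(d)$ bits to each learner. Over class averaging, the gain in sample size is at most $2\zeta(3)$ at every noise level (Corollary \ref{cor:zeta}).

\noindent$\bullet$~Joint training is strictly better at every noise level that permits nonzero accuracy beyond the critical signal strength, once $\alpha$ is large (Theorem \ref{thm:joint}). With noiseless labels, error $\epsilon$ costs order $kd/\epsilon^2$ samples for one-vs-all and at most $kd/\epsilon$ for joint training.

\noindent$\bullet$~For arbitrary feature distributions and finite $k,d,n$, the worst-case price of one-vs-all is a factor $k$ in sample size, up to a logarithm (Theorem \ref{thm:free}).

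\head{Related Work.}Classical work on reductions proves consistency \cite{Zhang}, bounds the multiclass error by the binary losses \cite{ASS}, or computes the efficiency of separate logistic fits in fixed dimension \cite{BG}. The closest comparison of OVA with joint training is due to Daniely, Sabato and Shalev-Shwartz \cite{DSS}. They compare \emph{hypothesis classes}. OVA with halfspaces and the multiclass SVM both have complexity $\widetilde\Theta(kd)$, but the former is less expressive, and it needs $\widetilde\Omega(kd)$ features to contain the latter. These results do not exclude that a more powerful binary learner closes the gap on data that a linear model fits. Our lower bounds do, because they restrict only the labels that each learner sees. The limits in \cite{PNGJP} concern a different question, namely how many hyperplanes are needed to separate given class centers.

For fixed $k$, sharp asymptotics are now available for general convex classifiers and for the Bayes rule \cite{Loureiro,Cornacchia,GMH}. For growing $k$, \cite{SAS,WS} determine when minimum-norm interpolation has vanishing error in an overparameterized model. Under heavy overparameterization, the OVA and multiclass SVMs can coincide \cite{WMT}. None of these works bounds all OVA schemes.

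We borrow several known ideas. Our scalar equation is an analogue of the replica-symmetric equation for a single generalized linear model \cite{BKMMZ}, and we derive it by the cavity method for log-concave measures \cite{Tal,BPS}. The Poisson limit of nearly equal Gaussian scores goes back to \cite{BR,HR}, and our accuracy formula is an extremal concurrence probability \cite{DRS}. The new steps are that the competing classes cannot be learned (Lemma \ref{lem:hidden}), and that an arbitrary OVA scheme reduces to a Bayesian problem with boundedly many classes.

\head{Notation.}We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $Q$ for the standard Gaussian tail, and $G,G_j$ for independent standard Gaussians. Entropy, mutual information and relative entropy are $H$, $I(\cdot\,;\cdot)$ and $\KL$. Convergence in probability is $\rP$, and $\zeta(3)=\sum_{j\ge1}j^{-3}$.

\section{Problem formulation}
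The training set consists of $n$ pairs $(\x_i,Y_i)\in\R^d\times[k]$. Given the model parameters, they are independent copies of a test pair $(\x,Y)$. Let $\X$ be the matrix of features. The binary labels of class $j$ are $Y_{ij}=1\{Y_i=j\}$, and we collect them in $\Y_j\in\{0,1\}^n$.

\subsection{Data model}
As in \cite{TOS}, the MLM has $\x\sim\Nn(\bm0,\bm I_d)$ and $\P\{Y=j\mid\x\}\propto e^{\ip{\bm\mu_j}{\x}}$. We take random regressors of equal energy,
\[
\bm\mu_j=b\,a\,\tb_j,\qquad \tb_1,\dots,\tb_k\ \text{i.i.d.\ uniform on the unit sphere},\qquad kQ(a)=1 .
\]
Thus $a\sim\sqrt{2\log k}$. We call $(\tb_j)$ the teacher. The signal strength is a constant $b\in(1,\infty]$. This is the range in which a few classes carry most of the softmax weight, and $b=\infty$ means noiseless labels. Define the centered logit of a unit vector $\ub$ by
\[
h_{\ub}(\x):=a\big(\ip{\ub}{\x}-a\big),\qquad h_j:=h_{\tb_j}(\x).
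\]
By the Gumbel representation of the softmax, the model is equivalent to
\begin{equation}\label{eq:model}
Y=\arg\max_{j\in[k]}\,(h_j+\varepsilon_j).
\end{equation}
Here the $\varepsilon_j$ are independent copies of $\varepsilon$, a standard Gumbel variable divided by $b$ and shifted so that $\E e^{\varepsilon}=1$. For $b=\infty$ we set $\varepsilon=0$.

\subsection{Classification algorithms}
\head{One-vs-all.}For each $j$, an arbitrary algorithm maps $(\X,\Y_j)$ to an arbitrary score function $f_j:\R^d\to\R$. The prediction is $\arg\max_jf_j(\x)$, with ties broken by index. The algorithms may share a random seed.

\head{Pairwise schemes.}Our lower bounds cover a larger family. For each pair $j\neq l$, an arbitrary function of $(\x,\X,\Y_j,\Y_l)$ declares $j$ or $l$ the winner. The scheme is counted as correct when the true class wins all its comparisons. Every OVA scheme is of this form.

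\head{Advice.}In the MLM we may also give each class a string $A_j$ of $o(d)$ bits, available wherever $\Y_j$ is. It can depend on all the training labels and even on the teacher. This covers choosing a few hyperparameters and calibration constants per class by multiclass validation.

\head{Class averaging.}This is the OVA scheme $f_j(\x)=\ip{\w_j}{\x}$, where $\w_j$ is the unit vector along $\sum_iY_{ij}\x_i$. It is the normalized form of the averaging classifier of \cite{TOS}. Throughout, the direction of a zero vector is chosen uniformly at random.

\head{Multiclass SVM.}This joint method \cite{CS} minimizes $\sum_j\|\w_j\|^2$ subject to $\ip{\w_{Y_i}-\w_j}{\x_i}\ge1$ for all $i$ and all $j\ne Y_i$.

\subsection{High-dimensional regime}
\begin{assumption}\label{ass}
We let $k,d\to\infty$ with $(\log k)^3/d\to0$ and $n/(kd)\to\alpha\in(0,\infty)$.
\end{assumption}
The number of classes may grow arbitrarily slowly, in proportion to $d$, or faster than every power of $d$. In the notation $\gamma=d/n$ of \cite{TOS}, we hold $k\gamma$ fixed, as in their experiment with many classes. All results for the MLM are under Assumption \ref{ass}.

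\subsection{Test classification error}\label{sec:err}
The test error $\P_e$ is averaged over the teacher, the training set and the test pair. Its limits are described by a \emph{Poisson model}. For $v\ge0$ let
\[
\Delta_v:=\sqrt v\,G-v/2,\qquad N_v:=\varepsilon+\Delta_v ,
\]
so that $\E e^{N_v}=1$. Let the scores $(s_j)$ form a Poisson process on $\R$ with intensity $e^{-s}ds$. The true class maximizes $s_j+N_{v,j}$, where the $N_{v,j}$ are independent copies of $N_v$. The probability that it differs from $\arg\max_js_j$ is
\begin{equation}\label{eq:E}
\Ec(v)=1-\E\bigg[\frac1{\E\big[\max\{1,e^{N_v'-N_v}\}\mid N_v\big]}\bigg],
\end{equation}
where $N_v'$ is an independent copy. The function $\Ec$ is continuous and strictly increasing (Lemma \ref{lem:scalar}).

Suppose that $\w_1,\dots,\w_k$ are unit vectors and that the pairs $(\tb_j,\w_j)$ are exchangeable. We say that $(\w_j)$ has \emph{level} $v$ if the rescaled errors $\eb_j=a(\w_j-\tb_j)$ satisfy
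\begin{equation}\label{eq:level}
\|\eb_1\|^2\rP v,\qquad\ip{\eb_1}{\eb_2}\rP0 .
\end{equation}
Lemma \ref{lem:test} shows that a linear classifier of level $v$ has $\P_e\to\Ec(v)$. In particular, $\Ec(0)$ is the error of the teacher itself.

\section{Results for the Multinomial Logit Model}
\subsection{Class averaging classifier}
\begin{propo}\label{prop:avg}
Class averaging has level $1/\alpha$. Hence its test error converges to $\Ec(1/\alpha)$.
\end{propo}

\subsection{The best one-vs-all classifier}
In the Poisson model, a class with score $s$ is the true class with probability
\[
p_v(s):=\E\exp\big(-e^{-s-N_v}\big).
\]
Write $P_v(1\mid s)=p_v(s)$ and $P_v(0\mid s)=1-p_v(s)$. The Fisher information of this binary label, and its total over all scores, are
\begin{equation}\label{eq:I}
J_v(s):=\frac{p_v'(s)^2}{p_v(s)(1-p_v(s))},\qquad\Ic(v):=\int_\R e^{-s}J_v(s)\,ds .
\end{equation}

Consider the following \emph{two-stage} OVA scheme with parameters $\delta\in(0,\alpha)$ and $T\ge1$. Put $V=1/\delta$. Learner $j$ computes a unit vector $\ub_j$ by class averaging on the first $\lfloor\delta kd\rfloor$ samples. For the other samples it sets $t_{ij}=h_{\ub_j}(\x_i)$ and forms the probability measure
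\begin{equation}\label{eq:nu}
\nu_j(d\xib)\propto e^{-d\|\xib\|^2/2}\prod_{i:\,|t_{ij}|\le T}P_0\Big(Y_{ij}\,\Big|\,t_{ij}-\tfrac V2+\sqrt V\ip{\xib}{\x_i}\Big)\,d\xib\qquad\text{on }\ub_j^\perp .
\end{equation}
Let $\mb_j$ be the mean of $\nu_j$. The weight $\w_j$ is the unit vector along $a\ub_j+\sqrt V\mb_j$. Since $\nu_j$ is log-concave, its mean can be approximated in polynomial time \cite{LV}.

\begin{theorem}\label{thm:main}
For every $b\in(1,\infty]$ and $\alpha>0$, the equation
\begin{equation}\label{eq:fp}
\alpha\,v\,\Ic(v)=1
\end{equation}
has a unique solution $v_\star>0$, and the smallest test error of an OVA scheme converges to $\Ec(v_\star)$. More precisely:

\noindent(i) Every sequence of pairwise schemes, with or without advice, has $\liminf\P_e\ge\Ec(v_\star)$.

\noindent(ii) The test error of the two-stage scheme converges, and its limit tends to $\Ec(v_\star)$ as $T\to\infty$ and then $\delta\to0$.
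\end{theorem}

With noiseless labels the region of a class is an intersection of $k-1$ halfspaces, so one might expect nonlinear binary classifiers to help. The theorem shows that they do not. It also limits what any choice of loss or architecture can gain.

\begin{corollary}\label{cor:zeta}
For every $b\in(1,\infty]$ and $\alpha>0$,
\[
\Ec\Big(\frac1{2\zeta(3)\,\alpha}\Big)\le\Ec(v_\star)<\Ec\Big(\frac1\alpha\Big).
\]
Thus no OVA scheme asymptotically beats class averaging run on $2\zeta(3)n$ samples. The constant is sharp: for $b=\infty$ and $\alpha\to\infty$,
\[
v_\star\sim\frac1{2\zeta(3)\alpha},\qquad\Ec(v_\star)\sim\frac1{\sqrt{2\pi\zeta(3)\,\alpha}} .
\]
\end{corollary}

\subsection{Comparison with joint training}
\begin{theorem}\label{thm:joint}
(i) If $b=\infty$, the multiclass SVM has $\limsup\P_e\le1/\alpha$.

\noindent(ii) If $1<b<\infty$, there is a jointly trained linear classifier with $\P_e\to\Ec(v_{\rm joint})$, where, as $\alpha\to\infty$,
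\[
v_{\rm joint}\sim\frac1{b\,\alpha},\qquad\text{whereas}\qquad v_\star\sim\frac1{\Ic(0)\,\alpha}.
\]
Moreover $\Ic(0)<b$ and $\Ic(0)\le2\zeta(3)$.
\end{theorem}

Part (i) is the classical support-vector bound (see also \cite{DS}), included for comparison. By Corollary \ref{cor:zeta}, the best OVA scheme needs $(1+o(1))kd/(2\pi\zeta(3)\epsilon^2)$ noiseless samples to reach a small error $\epsilon$, while $kd/\epsilon$ suffice for the SVM. With noisy labels and large $\alpha$, the ratio of sample sizes is asymptotically at least $b/\Ic(0)$. This exceeds one for every $b>1$ and grows linearly in $b$.

\section{Results for arbitrary feature distributions}
We now drop the Gaussian model and Assumption \ref{ass}. Call a distribution \emph{linearly realizable} if there are vectors $\bm\mu_j$ such that $Y$ is almost surely the unique maximizer of $\ip{\bm\mu_j}{\x}$. Let $\mathcal R_{\rm OVA}$, $\mathcal R_{\rm pair}$ and $\mathcal R_{\rm joint}$ be the minimax test errors over these distributions for OVA schemes, pairwise schemes and unrestricted algorithms. No advice is given.

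\begin{theorem}\label{thm:free}
There is an absolute constant $C$ such that for all $k\ge2$, $d\ge6$ and $n\ge1$,
\[
\frac1{4000}\min\Big\{1,\frac{k^2d}n\Big\}\le\mathcal R_{\rm pair}\le\mathcal R_{\rm OVA}\le C\,\frac{k^2d\log k}n,
\qquad\mathcal R_{\rm pair}\le\frac{k^2d}{2n},\qquad\mathcal R_{\rm joint}\le\frac{kd}n .
\]
\end{theorem}

The model has only $kd$ parameters. Yet separately trained classifiers must, in the worst case, pay for each of the order $k^2$ class boundaries.

\section{Proof outline: key ideas and challenges}
We sketch the proof of Theorem \ref{thm:main}. Complete proofs of all results are in the appendix.

\head{Step I: The competitors cannot be learned.}The labels $\Y_j$ depend on all $kd$ parameters, so learner $j$ does not face a single-index model. However, given $\tb_j$, these labels have entropy $O(d)$. We show that $O(d)$ nats about the competitors say nothing about their largest logit at a fresh point. Split $\R^d$ into $d/2$ random planes, so that each receives $O(1)$ nats. Within a plane, the maxima along any fixed number of directions are asymptotically independent. Hence each of them receives $o(1)$ nats.

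\head{Step II: Comparison with a log-concave posterior.}Give the learner a rough estimate $\ub_j$ of $\tb_j$. By Step I, its posterior is within relative entropy $o(d)$ of \eqref{eq:nu}, in which the competitors are replaced by fresh Gumbel noise. A transportation inequality makes the two measures close in Wasserstein distance.

\head{Step III: The scalar equation.}Removing one sample from \eqref{eq:nu} identifies $\|\mb_j\|$. This gives \eqref{eq:fp} and the achievability statement.

\head{Step IV: From arbitrary scores to a few classes.}Together the learners hold all the labels, so the lower bound must use how their outputs are combined. At a test point only a bounded set $S$ of classes is plausible. A correct prediction requires the true class to beat the rest of $S$, and those comparisons involve only $(\Y_j)_{j\in S}$. Steps II and III give the Bayes error of this smaller problem.

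\subsection{Background on log-concave measures}\label{sec:back}
Convolution preserves log-concavity. Suppose that $\nu$ has density $e^{-U}$ on a Euclidean space, where $U-\lambda\|\cdot\|^2/2$ is convex and may take the value $+\infty$. Then $\mathrm{Cov}(\nu)\preceq\bm I/\lambda$, and $\ip{\eb}{\cdot}$ is sub-Gaussian about its mean with variance proxy $\|\eb\|^2/\lambda$. Moreover, any probability measure $\nu'$ can be coupled with $\nu$ so that
\begin{equation}\label{eq:T2}
\E\|\xib'-\xib\|^2\le\frac2\lambda\,\KL(\nu'\,\|\,\nu).
\end{equation}
See \cite{BL,BoL}. For the measures \eqref{eq:nu}, these facts hold with $\lambda=d$.

\section{Future Directions}
Theorem \ref{thm:main} gives no rate, and extreme-value limits are typically approached slowly in $k$. The optimal OVA error for fixed $k$ remains open. So does the Gaussian regime with $n$ of order $k^2d$ or more, where a binary learner has enough data to start identifying its competitors. Our lower bounds do not cover output codes, vote counting when no class wins every comparison, or representations trained on all the labels. It would be interesting to know how much communication between the binary learners recovers the accuracy of joint training. Theorem \ref{thm:main} shows that $o(d)$ bits per class do not help at all.

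\begin{thebibliography}{99}\small
\bibitem{ASS} E. Allwein, R. Schapire, Y. Singer. Reducing multiclass to binary. \emph{JMLR} 1, 2000.
\bibitem{dismec} R. Babbar, B. Sch\"olkopf. DiSMEC: Distributed sparse machines for extreme multi-label classification. \emph{WSDM}, 2017.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116, 2019.
\bibitem{BPS} J. Barbier, D. Panchenko, M. S\'aenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. \emph{Inf. Inference} 11, 2022.
\bibitem{BG} C. Begg, R. Gray. Calculation of polychotomous logistic regression parameters using individualized regressions. \emph{Biometrika} 71, 1984.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
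\bibitem{BoL} S. Bobkov, M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{GAFA} 10, 2000.
\bibitem{BL} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BR} B. Brown, S. Resnick. Extreme values of independent stochastic processes. \emph{J. Appl. Probab.} 14, 1977.
\bibitem{Cornacchia} E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro, L. Zdeborov\'a. Learning curves for the multi-class teacher-student perceptron. arXiv:2203.12094.
\bibitem{CS} K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. \emph{JMLR} 2, 2001.
\bibitem{DSS} A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. \emph{NIPS}, 2012.
\bibitem{DS} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
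\bibitem{DF} P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.
\bibitem{DRS} C. Dombry, M. Ribatet, S. Stoev. Probabilities of concurrent extremes. \emph{JASA} 113, 2018.
\bibitem{GMH} R. Ghane, V. Malik, B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.
\bibitem{HLW} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.} 115, 1994.
\bibitem{HR} J. H\"usler, R.-D. Reiss. Maxima of normal random vectors: Between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 1989.
\bibitem{Loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborov\'a. Learning Gaussian mixtures with generalised linear models. \emph{NeurIPS}, 2021.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30, 2007.
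\bibitem{PNGJP} I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334.
\bibitem{Pick} J. Pickands. Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 1968.
\bibitem{RK} R. Rifkin, A. Klautau. In defense of one-vs-all classification. \emph{JMLR} 5, 2004.
\bibitem{Sib} M. Sibuya. Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 1960.
\bibitem{SAS} V. Subramanian, R. Arya, A. Sahai. Generalization for multiclass classification with overparameterized linear models. arXiv:2206.01399.
\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Vol. I}. Springer, 2011.
\bibitem{TOS} C. Thrampoulidis, S. Oymak, M. Soltanolkotabi. Theoretical insights into multiclass classification: A high-dimensional asymptotic view. \emph{NeurIPS}, 2020. arXiv:2011.07729.
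\bibitem{WMT} K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. \emph{NeurIPS}, 2021.
\bibitem{WS} D. Wu, A. Sahai. Precise asymptotic generalization for multiclass classification with overparameterized linear models. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Preliminaries}
The parameters $L,V,B,T$ below are fixed while $k,d\to\infty$. Constants may depend on them and on $\alpha,b$, except that a displayed dependence on $T$ is explicit.

\subsection{Logits of nearly orthogonal vectors}
Put $\kappa=(a\sqrt d)^{-1/2}$. Assumption \ref{ass} gives $a^2\kappa\to0$ and $d\kappa^2/a^2\to\infty$. Call unit vectors \emph{incoherent} if their pairwise inner products are at most $\kappa$ in absolute value. Since $\P\{|\ip{\tb_1}{\tb_2}|>\kappa\}\le2e^{-d\kappa^2/2}$, the teacher is incoherent except with probability smaller than every power of $1/k$.

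\begin{lemma}\label{lem:basic}
(i) The density $f$ of $h_{\ub}(\x)$ satisfies $kf(t)=(1+o(1))e^{-t-t^2/(2a^2)}$, uniformly in $t$. For incoherent $\ub_1,\dots,\ub_L$, the joint density of the logits $t_j=h_{\ub_j}(\x)$, multiplied by $k^L$, converges to $\prod_je^{-t_j}$ in $L^1((-B,\infty)^L)$, uniformly over the vectors. Given logits $t_j=O_P(1)$, we can generate $\x$ as
\begin{equation}\label{eq:shift}
\x=\x^\circ+\sum_{j\le L}c_j\ub_j,\qquad c_j=a+O_P(1),
\end{equation}
where $\x^\circ$ is a fresh standard Gaussian vector and $c$ is a function of $(\ub,t,\x^\circ)$.

\noindent(ii) For any random vector with $\|\eb\|=O_P(1)$ and any $\eta>0$, the set $\{l:|\ip{\tb_l}{\eb}|>\eta/a\}$ has $O_P(a^2)$ elements.

\noindent(iii) $\E h_Y^2=O(1)$.
\end{lemma}
\begin{proof}
(i) The first claim follows from $kQ(a)=1$ and Mills' ratio. Let $\bm\Gamma=\bm I+O(\kappa)$ be the Gram matrix, and let $g_j=a+t_j/a$. The exponent of the joint density is
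\[
-\tfrac12\bm g^T\bm\Gamma^{-1}\bm g=-(1+O(\kappa))\sum_j\Big(\frac{a^2}2+t_j+\frac{t_j^2}{2a^2}\Big).
\]
As $a^2\kappa\to0$, we get pointwise convergence and domination by $C\prod_je^{-t_j/2}$. For \eqref{eq:shift}, take $c=\bm\Gamma^{-1}(g_j-\ip{\ub_j}{\x^\circ})_j$.

(ii) Suppose that the teacher is incoherent and that the set has $r$ elements. Their Gram matrix has norm at most $1+r\kappa$, so $r\eta^2/a^2\le\|\eb\|^2(1+r\kappa)$. Now use $a^2\kappa\to0$.

(iii) A union bound gives $\P\{h_Y>t\}\le2e^{-t}$. For an incoherent teacher, Slepian's inequality shows that $\max_jh_j$ stochastically dominates $a(\sqrt{1-\kappa}\max_jG_j+\sqrt\kappa G_0-a)$. This variable is bounded in $L^2$, because $a(\max_jG_j-a)$ is \cite{Pick}. Other teachers contribute $o(1)$ to $\E(\max_jh_j)_-^2$, since $\E[h_1^2\mid\tb]=a^2+a^4$. Evaluating $\tau=\max_j(h_j+\varepsilon_j)$ at the maximizer of $h_j$ now gives $\E\tau_-^2=O(1)$. This settles $b=\infty$. For finite $b$, put $c=(b-1)/(2b)$. Since $\P\{\varepsilon>s\}\le Ce^{-bs}$,
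\[
\P\{h_Y<-t\}\le\P\{\tau\le-ct\}+C\int_t^\infty e^{s}e^{-b(s-ct)}ds\le\P\{\tau\le-ct\}+Ce^{-(b-1)t/2}.\qedhere
\]
\end{proof}

We record two consequences of (i). First, by dominated convergence and $\E e^\varepsilon=1$,
\begin{equation}\label{eq:tail}
k\,\P\{h_1+\varepsilon_1>t\}\to e^{-t}.
\end{equation}
Second, let the $\ub_j$ be i.i.d.\ uniform, and condition on $t_1,\dots,t_L>-B$. Up to $o(1)$ in total variation, the variables that were independent of $\x$ keep their joint law, and the $t_j+B$ are i.i.d.\ standard exponentials independent of them.

\subsection{Gaussian projections}
The next lemma is a standard argument in the style of \cite{DF}.
\begin{lemma}\label{lem:proj}
Let $\nu$ be a random probability measure on $\R^d$ with mean $\mb$ and covariance at most $\bm I/d$. Suppose that a draw $\xib$ from $\nu$ has $\|\xib\|\rP1$. Then $\|\xib-\mb\|^2=1-\|\mb\|^2+o_P(1)$. For an independent standard Gaussian $\x^\circ$, the law of $\ip{\xib-\mb}{\x^\circ}$ given $(\nu,\x^\circ)$ is at L\'evy distance $o_P(1)$ from $\Nn(0,(1-\|\mb\|^2)_+)$.
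\end{lemma}
\begin{proof}
The covariance bound gives $\|\mb\|=O_P(1)$ and $\ip{\xib-\mb}{\mb}\rP0$, which proves the first claim. It also gives $\E\ip{\xib-\mb}{\xib'-\mb}^2\le1/d$ for a second draw $\xib'$. Consider the squared difference of the two characteristic functions at a fixed argument. Expanding it and integrating over $\x^\circ$ shows that its mean tends to zero.
\end{proof}

\subsection{The functions $\Ec$ and $\Ic$}
In the Poisson model, the pairs $(s_j,s_j+\Delta_{v,j})$ have intensity proportional to $\exp\{-\frac{s+s'}2-\frac{(s-s')^2}{2v}\}$. Their law is therefore invariant under swapping the two coordinates. We call this \emph{reversibility}. In particular, displacement by $\Delta_v$ preserves the intensity $e^{-s}ds$.

The function $p_0$ is the distribution function of $\tau-\varepsilon$, where $\tau$ is an independent standard Gumbel variable. This difference has a bounded log-concave density. Hence $p_0$ is Lipschitz and both functions $P_0(y\mid\cdot)$ are log-concave. Restricting $\varepsilon$ to one side of its median gives $|\log P_0(y\mid s)|\le Ce^{|s|}$. By concavity the same bound holds for the derivative:
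\begin{equation}\label{eq:growth}
|\log P_0(y\mid s)|+|\partial_s\log P_0(y\mid s)|\le Ce^{|s|}.
\end{equation}
For $0\le v\le V$ define
\[
K_t(v):=\E J_v(t+\Delta_{V-v}),\qquad\Ic_{V,T}(v):=\int_{-T}^Te^{-t}K_t(v)\,dt .
\]
Since displacement preserves the intensity, $\Ic_{V,T}(v)\uparrow\Ic(v)$ as $T\to\infty$.

\begin{lemma}\label{lem:scalar}
(i) Formula \eqref{eq:E} holds, and $\Ec$ is continuous and strictly increasing. For $b=\infty$, $\Ec(v)\sim\sqrt{v/\pi}$ as $v\to0$.

\noindent(ii) We have $J_v\le1$ and $1<\Ic(v)\le2\zeta(3)$, with equality on the right for $b=\infty$ and $v=0$.

\noindent(iii) The functions $\Ic$ and $\Ic_{V,T}$ are continuous, and $v\Ic(v)$ and $v\Ic_{V,T}(v)$ are strictly increasing.

\noindent(iv) For $b<\infty$, the weights $\sigma_j=e^{bs_j}/\sum_le^{bs_l}$ satisfy $\E\sum_j\sigma_j(1-\sigma_j)=1/b$, and $\Ic(0)<b$.
\end{lemma}
\begin{proof}
(i) The points that exceed $(s,s+N)$ in at least one coordinate have total intensity $e^{-s}\Lambda$, where $\Lambda=\E[\max\{1,e^{N'-N}\}\mid N]$. By Mecke's formula, the accuracy is $\E\int e^{-s}\exp(-e^{-s}\Lambda)ds=\E[1/\Lambda]$. Continuity follows by dominated convergence. So does $\Ec(v)/\sqrt v\to\E(G_1-G_2)_+=1/\sqrt\pi$ when $b=\infty$.

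Let $0<v<v'$. By reversibility, we obtain the model with parameter $v'$ from the model with parameter $v$ by displacing the scores by $\Delta_{v'-v}$ and keeping the true class. Given the original scores, a class with a higher score is strictly more likely to be true, as one sees by swapping two noise variables. The displacement changes the top class with positive probability, so $\Ec(v')>\Ec(v)$.

(ii) For $b=\infty$ and $v=0$, the information is $J^*(s)=w^2/(e^w-1)\le1$, where $w=e^{-s}$. Its total is $\int_0^\infty w^2(e^w-1)^{-1}dw=2\zeta(3)$. The map $(p,p')\mapsto p'^2/(p(1-p))$ is convex, so in general $J_v(s)\le\E J^*(s+N_v)$. Integrating and using $\E e^{N_v}=1$ gives the upper bound. Next, $\int e^{-s}p_v'\,ds=\int e^{-s}p_v\,ds=1$. Cauchy--Schwarz gives $1\le\Ic(v)\int e^{-s}p_v(1-p_v)ds<\Ic(v)$.

(iii) Write $P=P_v(y\mid s)$ and $\ell=\log P$, with primes for derivatives in $s$. We have $\partial_vP=\mathcal LP$ for $\mathcal L=\frac12(\partial_s^2-\partial_s)$. A direct calculation gives $(\partial_v-\mathcal L)(P'^2/P)=-P\ell''^2$. Also $J_v=\sum_yP'^2/P=-\sum_yP\ell''$. Hence, for $0<v<V$ and with $s=t+\Delta_{V-v}$,
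\[
\frac{dK_t}{dv}=-\E\sum_yP\ell''^2,\qquad\frac{d(vK_t)}{dv}=\E\sum_yP\,(-\ell'')(1+v\ell'').
\]
Differentiation is justified because $P$ is a Gaussian smoothing of a $[0,1]$-valued function, so all these terms are bounded, locally uniformly in $v>0$. Log-concavity gives $\ell''\le0$. The quantity $1+v\ell''$ is the conditional variance of the smoothing Gaussian $G$ given $y$, and so it is positive. Thus $K_t$ is nonincreasing and $vK_t$ is strictly increasing. Each $K_t$ is continuous on $[0,V]$, since $J$ is bounded and continuous. Integrate against $e^{-t}dt$, using $K_t(0)$ as a dominating function.

(iv) Let $\sigma$ be the softmax weight of a point inserted at $s$. Then $p_0(s)=\E\sigma$ and $p_0'(s)=b\,\E\sigma(1-\sigma)$. Mecke's formula and $\int e^{-s}p_0'\,ds=1$ give the identity. By strict concavity $p_0'<b\,p_0(1-p_0)$, so $J_0<b\,p_0'$ and $\Ic(0)<b$.
\end{proof}

By (ii) and (iii), equation \eqref{eq:fp} has a unique solution. It satisfies $1/(2\zeta(3)\alpha)\le v_\star<1/\alpha$, and $v_\star\sim1/(\Ic(0)\alpha)$ as $\alpha\to\infty$. With (i), this proves the formulas in Corollary \ref{cor:zeta}.

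Let $v(\alpha,V,T)$ and $v(\alpha,V)$ be the unique roots in $(0,V)$ of
\begin{equation}\label{eq:fpV}
\frac vV+\alpha v\,\Ic_{V,T}(v)=1\qquad\text{and}\qquad\frac vV+\alpha v\,\Ic(v)=1,
\end{equation}
respectively. Strict monotonicity gives
\begin{equation}\label{eq:limits}
\lim_{T\to\infty}v(\alpha,V,T)=v(\alpha,V),\qquad\lim_{V\to\infty}v(\alpha,V)=\lim_{\delta\to0}v(\alpha-\delta,1/\delta)=v_\star .
\end{equation}

\section{Calculating the misclassification error}
\begin{lemma}\label{lem:test}
Let $(\w_j)$ have level $v$ and be independent of the test features and noise. Put $s_j=h_{\w_j}(\x)$. For every $B$, the points $(s_j,h_j+\varepsilon_j)$ with a coordinate above $-B$ converge in law to the corresponding points $(s_j,s_j+N_{v,j})$ of the Poisson model. In particular, $\P_e\to\Ec(v)$.

Suppose also that the classes carry marks $\chi_j\in\{\pm1\}$, exchangeable along with $(\tb_j,\w_j)$ and independent of the test features and noise. Then in every subsequential limit the marks are independent of the points.
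\end{lemma}
\begin{proof}
Fix $L$ and $B'$, and condition on $h_1,\dots,h_L>-B'$. By \eqref{eq:shift},
\[
s_j-h_j=\ip{\eb_j}{\x}=\ip{\eb_j}{\x^\circ}+\sum_{l\le L}c_l\ip{\eb_j}{\tb_l}.
\]
Since $\w_j$ and $\tb_j$ are unit vectors, $a\ip{\eb_j}{\tb_j}=-\|\eb_j\|^2/2\rP-v/2$. For $l\ne j$, Lemma \ref{lem:basic}(ii), exchangeability and $a^2=o(k)$ give $a\ip{\eb_j}{\tb_l}\rP0$. By \eqref{eq:level}, the differences $s_j-h_j$ converge to i.i.d.\ copies of $\Delta_v$, independent of the $h_j$, $\varepsilon_j$ and $\chi_j$.

Consider the process of triples $(h_j,s_j-h_j,\varepsilon_j)$ with $h_j>-B'$. By the above and Lemma \ref{lem:basic}(i), all its factorial moment measures converge to those of a Poisson process with intensity $e^{-h}dh$ and independent marks $(\Delta_v,\varepsilon)$. Hence it converges in law. Along a subsequence where the laws of $(\chi_1,\dots,\chi_L)$ converge for all $L$, including these marks multiplies each limiting moment measure by their law. This proves the independence claim.

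It remains to remove the truncation. The expected number of points with $s_j>-B$ tends to $e^B$, its value in the Poisson model. The expected number that also have $h_j>-B'$ tends to its Poisson value too. So the limiting expected number with $s_j>-B$ and $h_j\le-B'$ vanishes as $B'\to\infty$. By \eqref{eq:tail}, the same holds with $h_j+\varepsilon_j$ in place of $s_j$. Finally, reversibility turns $(h+\Delta_v,h+\varepsilon)$ into $(s,s+N_v)$.
\end{proof}

\section{The competitors cannot be learned}
\begin{lemma}\label{lem:hidden}
Let $R$ be a random element with $I((\tb_l)_{l>L};R)=O(d)$. Let $\x^\circ\sim\Nn(\bm0,\bm I)$ and $(\varepsilon_l)_{l>L}$ be independent of the teacher and of $R$. Let $\x=\x^\circ+\sum_{j\le L}c_j\ub_j$ be a function of $(R,\x^\circ)$, where $c_j=O_P(a)$ and the unit vectors $\ub_j$ are functions of $R$ with $a\|\ub_j-\tb_j\|=O_P(1)$. Then
\[
\sup_t\Big|\P\Big\{\max_{l>L}\big(h_{\tb_l}(\x)+\varepsilon_l\big)\le t\,\Big|\,R,\x^\circ\Big\}-\exp(-e^{-t})\Big|\rP0 .
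\]
\end{lemma}
\begin{proof}
The limit is a continuous distribution function. So we may fix $t$, and we may change the maximum by $o_P(1)$.

\emph{Removing the shift.} Put $\eb_j=a(\ub_j-\tb_j)$. Let $\mathcal J$ be the set of $l>L$ with $|\ip{\tb_l}{\eb_j}|>\eta/a$ for some $j$. Outside $\mathcal J$, the shift changes all logits by at most $O_P(a^2\kappa+\eta)$. By Lemma \ref{lem:basic}(ii), $|\mathcal J|=O_P(a^2)$, and $\mathcal J$ is independent of $\x^\circ$ and the noise. Therefore $\max_{l\in\mathcal J}\ip{\tb_l}{\x^\circ}\le O_P(\sqrt{\log a})$ and $\max_{l\in\mathcal J}\varepsilon_l\le O_P(\log a)$. The shift changes each $\ip{\tb_l}{\x^\circ}$ by $O_P(1)$, uniformly in $l>L$. So the terms in $\mathcal J$ tend to $-\infty$, with or without the shift. As $\eta$ is arbitrary, it suffices to treat $\x=\x^\circ$.

\emph{Passing to Gaussian vectors.} Write $\tb_l=\bm g_l/\|\bm g_l\|$ with standard Gaussian $\bm g_l$ whose norms are independent of everything else. Uniformly in $l$, $\|\x^\circ\|/\|\bm g_l\|=1+O_P(a/\sqrt d)$. Put $\bm o=\x^\circ/\|\x^\circ\|$. Replacing $\ip{\tb_l}{\x^\circ}$ by $\ip{\bm g_l}{\bm o}$ changes the logits by $O_P(a^3/\sqrt d)=o_P(1)$. Define the bit
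\[
F(\bm o)=1\Big\{\max_{l>L}\big(a(\ip{\bm g_l}{\bm o}-a)+\varepsilon_l\big)\le t\Big\}.
\]
Its mean does not depend on $\bm o$ and tends to $\exp(-e^{-t})$, by \eqref{eq:tail}. By Pinsker's inequality, it suffices to show that $\iota:=I(F(\bm o);R\mid\bm o)\to0$.

\emph{Many directions.} Fix $r$. An independent Haar basis $\bm O$ defines $\lfloor d/2\rfloor$ orthogonal planes. In each plane take the $r$ directions at angles $\pi i/(2r)$, $0\le i<r$. Form their bits $F_i$, using a fresh noise vector for each direction. Given $\bm O$, the bits of different planes are independent.

For two directions in one plane, with inner product $\rho<1$, the logits $h,h'$ of a class satisfy
\[
\P\{h+\varepsilon>t,\ h'+\varepsilon'>t\}\le e^{-t}\,\E e^{(h+h'+\varepsilon+\varepsilon')/2}\le e^{-t}e^{-a^2(3-\rho)/4}=o(1/k),
\]
because $k\asymp ae^{a^2/2}$. Hence any $r'$ bits of a plane all equal one with probability tending to $\exp(-r'e^{-t})$. The $r$ bits are thus asymptotically independent, as in \cite{Sib}. For the vector $\bm F$ of all bits, it follows that $\sum_iH(F_i\mid\bm O)-H(\bm F\mid\bm O)=o(d)$. Each direction is uniform, so subadditivity of entropy gives
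\[
r\lfloor d/2\rfloor\,\iota=\sum_iI(F_i;R\mid\bm O)\le I(\bm F;R\mid\bm O)+o(d)\le I((\tb_l)_{l>L};R)+o(d).
\]
Thus $\limsup\iota\le C/r$, with $C$ independent of $r$. Let $r\to\infty$.
\end{proof}

We next bound the information carried by the labels of one class. For $V\ge0$, generate the teacher as follows. Independently for each $j$, draw $\ub_j$ uniformly on the sphere, draw $\xib_j\sim\Nn(\bm0,(\bm I-\ub_j\ub_j^T)/d)$, and set
\begin{equation}\label{eq:genie}
\tb_j=\rho\,\ub_j+\sqrt{1-\rho^2}\,\frac{\xib_j}{\|\xib_j\|},\qquad\rho=1-\frac V{2a^2}.
\end{equation}
The teacher has the correct law, and $(\ub_j)$ has level $V$. Put $t_{ij}=h_{\ub_j}(\x_i)$.

\begin{lemma}\label{lem:entropy}
For $T\ge1$, we have $H\big((Y_{ij})_{i:|t_{ij}|>T}\mid\ub_j,\X\big)\le Cd/T$. Consequently $H(\Y_j\mid\ub_j,\X)=O(d)$ and $H(\Y_j\mid\tb_j,\X)=O(d)$.
\end{lemma}
\begin{proof}
We can also write $\ub_j=\rho\tb_j+\sqrt{1-\rho^2}\bm f_j$. Given the teacher and $(\x,Y)$, the vector $\bm f_j$ is uniform on the unit sphere of $\tb_j^\perp$. Then $t_j=h_{\ub_j}(\x)$ equals $\rho h_j-V/2+a\sqrt{1-\rho^2}\ip{\bm f_j}{\x}$. So $\E t_Y^2=O(1)$ by Lemma \ref{lem:basic}(iii).

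Bound the entropy by the log-loss of the predictor that gives label one probability $1/2$ when $t_j>T$, and probability $e^{2t_j}$ when $t_j<-T$. The loss per sample is at most
\[
\P\{t_j>T\}+2\E[|t_j|;\,Y=j,\,t_j<-T]+2\E[e^{2t_j};\,t_j<-T]\le\frac1k\Big(\frac{2\E t_Y^2}T+Ce^{-T}\Big).
\]
This proves the first claim. The expected number of samples with $|t_{ij}|\le1$ is $O(d)$, which gives the second. The third is the case $V=0$.
\end{proof}

\section{Class averaging and joint training}
\subsection{The class means}
Let $\pi_j=\P\{Y=j\mid\tb\}$ and $\bar{\bm\mu}_j=\E[\x\mid Y=j,\tb]$.
\begin{lemma}\label{lem:mean}
$k\pi_1\rP1$ and $\|\bar{\bm\mu}_1-a\tb_1\|\rP0$.
\end{lemma}
\begin{proof}
Fix a $\frac12$-net of the sphere with at most $5^d$ points. Choose $\eb$ in it with $D:=\ip{\eb}{\bar{\bm\mu}_1-a\tb_1}\ge\frac12\|\bar{\bm\mu}_1-a\tb_1\|$. Then $R=(\tb_1,\eb,1\{k\pi_1>1\})$ has information $O(d)$ about the other classes. Generate $\x$ from $h_1$ by \eqref{eq:shift}.

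Given $Y=1$, the density of $(R,\x^\circ,h_1)$ with respect to $\mathrm{Law}(R,\x^\circ)\otimes dh$ is $kf(h)\,\P\{Y=1\mid R,\x^\circ,h\}$. By Lemma \ref{lem:hidden}, for each $h$ it converges in probability to $e^{-h}p_0(h)$. This limit integrates to one, so Scheff\'e's lemma gives convergence in total variation. In particular,
\[
\E(k\pi_1-1)_+=\P\{k\pi_1>1\mid Y=1\}-\P\{k\pi_1>1\}\to0 .
\]
Since $\E k\pi_1=1$, we get $k\pi_1\to1$ in $L^1$. So conditioning on $Y=1$ changes the law of the teacher by $o(1)$.

Given $Y=1$, the convergence above also shows that every limit law of $\ip{\eb}{\x-a\tb_1}$ is a mixture of centered Gaussians with variances at most one. This variable equals $D+Z$, where $Z=\ip{\eb}{\x-\bar{\bm\mu}_1}$. The function $\x\mapsto\P\{Y=1\mid\x,\tb\}$ is log-concave. Hence $Z$ has mean zero and variance at most one (Section \ref{sec:back}). Thus $D$ is tight and all its limit laws have mean zero. Since $D\ge0$, we conclude that $D\rP0$.
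\end{proof}

\subsection{Averaging with a control variate}
Let $\sigma_j(\cdot)\ge0$ be random functions with $\sum_j\sigma_j\le1$. Assume that they are exchangeable along with the teacher and independent of the training features and noise. Let $\E'$ denote expectation given the teacher and these functions. Define
\begin{equation}\label{eq:cv}
r_j=1\{Y=j\}-\sigma_j(\x),\qquad\beta_j=k\,\E'r_j^2,\qquad\bar\x_j=\frac kn\sum_i\x_ir_{ij}+k\,\E'[\x\sigma_j(\x)],
\end{equation}
where $r_{ij}$ is the value of $r_j$ on sample $i$. The last term in $\bar\x_j$ does not require knowledge of the teacher.

\begin{lemma}\label{lem:cv}
If $\beta_1\rP\beta$, then the directions of the $\bar\x_j$ have level $\beta/\alpha$.
\end{lemma}
\begin{proof}
Write $\bar\x_j=k\pi_j\bar{\bm\mu}_j+\z_j$, where $\z_j=\frac kn\sum_i(\x_ir_{ij}-\E'[\x r_j])$. Expand $\ip{\z_j}{\z_l}$ as a double sum over samples.

The off-diagonal part has conditional second moment at most $2k^4n^{-2}\,\E'[\ip{\x_1}{\x_2}^2r_{1j}^2r_{2l}^2]$. Split at $\ip{\x_1}{\x_2}^2=d^{3/2}$. This bounds it by $C\beta_j\beta_ld^{-1/2}+Ck^2e^{-c\sqrt d}\rP0$.

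In the diagonal part the centering is negligible, because $\|\E'[\x r_j]\|^2\le\beta_j/k$ by Bessel's inequality. Also $\|\x_i\|^2/d\rP1$ uniformly in $i$. The sum $\frac kn\sum_i|r_{ij}r_{il}|$ has conditional mean $k\E'|r_jr_l|$ and conditional variance at most $k\beta_j/n$. For $j=l$ this mean is $\beta_j$. For $j\ne l$ its expectation is at most $4/(k-1)$, since $\sum_j|r_j|\le2$. Hence $\|\z_1\|^2\rP\beta/\alpha$ and $\ip{\z_1}{\z_2}\rP0$.

Splitting at $\ip{\x}{\tb_1}^2=\sqrt d$ shows similarly that $\E'\ip{\z_1}{\tb_1}^2\le C\beta_1d^{-1/2}+o(1)$. With Lemma \ref{lem:mean}, we obtain $a(\bar\x_1/\|\bar\x_1\|-\tb_1)=\z_1+o_P(1)$ in norm.
\end{proof}

Taking $\sigma_j=0$ gives $\beta_1=k\pi_1\rP1$, which proves Proposition \ref{prop:avg}.

\subsection{Proof of Theorem \ref{thm:joint}}\label{sec:svm}
(i) Run the SVM on $n+1$ samples from any linearly realizable distribution. By the KKT conditions and Carath\'eodory's theorem, its solution is a nonnegative combination of at most $kd$ active constraint vectors. Deleting a sample that supplies none of them leaves the solution unchanged, and that sample is classified correctly. By exchangeability, $\P_e\le kd/(n+1)$.

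(ii) Use the first $\lfloor\delta kd\rfloor$ samples to compute averaging directions $\ub_j$, which have level $V=1/\delta$. Let $\sigma(\x)$ be the softmax of $(b\,h_{\ub_j}(\x))_j$, and apply \eqref{eq:cv} to the other samples. Let $\beta(V)$ be the value of $\E\sum_j(1\{Y=j\}-\sigma_j)^2$ in the Poisson model with parameter $V$.

Let $\chi_j$ be the sign of $\beta_j-\beta(V)$. Then
\[
\E|\beta_1-\beta(V)|=\E\sum_j\chi_jr_j^2-\beta(V)\,\E\chi_1 .
\]
The sum is bounded by $2$ in absolute value. The scores below $-B$ contribute at most $Ce^{-(b-1)B}$ to the softmax denominator in expectation, with $C$ independent of $B$. So Lemma \ref{lem:test}, with the marks $\chi_j$, shows that the right side tends to zero. By Lemma \ref{lem:cv}, the classifier has level $v_{\rm joint}=\beta(1/\delta)/(\alpha-\delta)$.

In the Poisson model, the points $s_j+\varepsilon_j$ again have intensity $e^{-s}ds$. So the true classes for parameters $V$ and $0$ differ with probability $O(\sqrt V)$, by Lemma \ref{lem:scalar}(i) for $b=\infty$. Hence $\beta(V)\to\beta(0)$ as $V\to0$, and $\beta(0)=1/b$ by Lemma \ref{lem:scalar}(iv). Take $\delta=\sqrt\alpha$. The remaining claims were proved with Lemma \ref{lem:scalar}.\qed

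\section{The posterior of a few binary learners}
Fix $L$ and $V>0$. By \emph{hints} we mean unit vectors $\ub=(\ub_j)_{j\le L}$ and vectors $\xib=(\xib_j)_{j\le L}$, defined jointly with the teacher and independent of the training features and noise, with three properties.
\begin{itemize}
\item[(H1)] Given $\ub$, the $\xib_j$ are independent with laws $\Nn(\bm0,(\bm I-\ub_j\ub_j^T)/d)$.
\item[(H2)] $\|a(\tb_j-\ub_j)-\sqrt V\xib_j\|\rP0$.
\item[(H3)] $I((\tb_l)_{l>L};\ub,\xib)=O(d)$.
\end{itemize}
The construction \eqref{eq:genie} is an example. Say that sample $i$ is in \emph{window} $j$ if $|t_{ij}|\le T$. This has probability $O(1/k)$. Let $\Dc$ consist of $\ub$, $\X$ and the window labels, that is, the $Y_{ij}$ with $j\le L$ and $|t_{ij}|\le T$. Define $\nu_j$ and $\mb_j$ by \eqref{eq:nu}, using all $n$ samples.

\begin{propo}\label{prop:post}
Let $v=v(\alpha,V,T)$.

\noindent(i) $\E\,\KL\big(\mathrm{Law}(\xib\mid\Dc)\,\|\,\nu_1\otimes\dots\otimes\nu_L\big)=o(d)$.

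\noindent(ii) For $j,l\le L$, $\ V\ip{\mb_j}{\mb_l}\rP(V-v)1\{j=l\}$ and $V\ip{\xib_j-\mb_j}{\xib_l-\mb_l}\rP v\,1\{j=l\}$.
\end{propo}

\subsection{Proof of (i)}
Consider a reference law with the same $(\ub,\xib,\X)$, under which the window labels are independent with probabilities $P_0(\cdot\mid t_{ij}-V/2+\sqrt V\ip{\xib_j}{\x_i})$. Its posterior is $\bigotimes_j\nu_j$. So it suffices to show that the true law of $(\xib,\Dc)$ has relative entropy $o(d)$ from the reference law. Apply the chain rule over samples. We show that term $i$ is $o(1/k)$ along any sequence of indices $i$.

Condition on sample $i$ being in window $j$, and write $\x_i=\x^\circ+c\,\ub_j$ as in \eqref{eq:shift}. By (H2), $a^2\ip{\tb_j-\ub_j}{\ub_j}=-a^2\|\tb_j-\ub_j\|^2/2\rP-V/2$. Therefore
\begin{equation}\label{eq:logit}
h_{\tb_j}(\x_i)=t_{ij}-V/2+\sqrt V\ip{\xib_j}{\x^\circ}+o_P(1),
\end{equation}
and $\ip{\xib_j}{\x^\circ}=\ip{\xib_j}{\x_i}$. For the other $l\le L$, both $\ip{\ub_l}{\x_i}$ and $\ip{\tb_l}{\x_i}$ are $O_P(1)$. So with probability tending to one the sample is in no other window, and the logits of these classes tend to $-\infty$.

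Let $R$ consist of $\ub$, $\xib$, $t_{ij}$, and the features and window labels of the earlier samples. There are $O(d)$ window labels in expectation. With (H3), this gives $I((\tb_l)_{l>L};R)=O(d)$. Lemma \ref{lem:hidden} yields
\begin{equation}\label{eq:label}
\P\{Y_{ij}=1\mid R,\x^\circ\}=p_0\big(t_{ij}-V/2+\sqrt V\ip{\xib_j}{\x^\circ}\big)+o_P(1).
\end{equation}
Hence the conditional relative entropy of the window labels of sample $i$ tends to zero in probability.

By \eqref{eq:growth}, this relative entropy is at most $\sum_jC\exp(\sqrt V|\ip{\xib_j}{\x_i}|)$, where the sum is over the windows that contain $i$. Conditionally on window $j$, the $j$th summand is bounded in $L^2$. So the convergence also holds in mean, and samples in several windows contribute negligibly. Term $i$ is therefore $o(1/k)$, and the total is $o(n/k)=o(d)$.\qed

\subsection{Proof of (ii)}
By (i) and \eqref{eq:T2}, we can couple $\xib$ with a draw $\xib'$ from $\bigotimes_j\nu_j$ so that $\E\|\xib-\xib'\|^2\to0$. Thus Lemma \ref{lem:proj} applies to each $\nu_j$. For $j\ne l$, the covariance bound gives
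\[
\ip{\xib_j'-\mb_j}{\xib_l'-\mb_l}\rP0,\qquad\ip{\mb_j}{\mb_l}=\ip{\xib'_j}{\xib'_l}+o_P(1)\rP0 ,
\]
where the last limit uses (H1). It remains to prove that $q:=\|\mb_j\|^2\rP1-v/V$. We drop the index $j$ and write $\nu[\cdot]$ for integration against $\nu$.

\head{An exact identity.}Let $\mathcal W$ be the window and $y_i=Y_{ij}$. As functions of the integration variable $\xib$, put
\[
Z_i=\sqrt V\ip{\xib}{\x_i},\qquad\ell_i=\log P_0(y_i\mid t_i-V/2+Z_i),
\]
and let $\ell_i'$ be the derivative of $\ell_i$ in $Z_i$. The gradient of the density of $\nu$ integrates to zero. Its inner product with $\mb$ gives $d\,q=\sum_{i\in\mathcal W}\nu[Z_i]\,\nu[\ell_i']$. Hence, for any bounded uniformly continuous $\psi$,
\begin{equation}\label{eq:cav}
\E[\psi(q)q]=\frac nd\,\P\{n\in\mathcal W\}\ \E\big[\psi(q)\,\nu[Z_n]\,\nu[\ell_n']\,\big|\,n\in\mathcal W\big].
\end{equation}
Condition on $n\in\mathcal W$ and write $\x_n=\x^\circ+c\,\ub$. A superscript $-$ denotes an object built without sample $n$. Let $\omega=\nu^-[Z_n]$. Given $\Dc^-$ and $t_n$, it has law $\Nn(0,Vq^-)$.

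\head{Moment bounds.}Let $\hat\xib$ be the mode of $\nu^-$. Comparing the density at $\hat\xib$ and at $\bm0$ gives $d\|\hat\xib\|^2\le C|\mathcal W^-|$. Strong convexity and integration by parts give $\nu^-[\|\xib-\hat\xib\|^2]\le1$. So $q^-\le C(1+|\mathcal W^-|/d)$. Since $|\mathcal W^-|$ is binomial with mean $O(d)$, every exponential moment of $q^-$ is bounded.

Under $\nu^-$, the variable $Z_n-\omega$ is sub-Gaussian with proxy $V\|\x^\circ\|^2/d$. It follows that $\E\,\nu^-[e^{\lambda|Z_n|}]=O(1)$ for every $\lambda$. By \eqref{eq:growth}, all moments of $\nu^-[|\ell_n|]$ and $\nu^-[|\ell_n'|]$ are bounded.

The measure $\nu$ is $\nu^-$ tilted by $e^{\ell_n}\le1$, so Jensen's inequality gives $\KL(\nu\|\nu^-)\le\nu^-[|\ell_n|]$. By \eqref{eq:T2}, we get
\[
q-q^-\rP0,\qquad(\nu[Z_n]-\omega)^2\le2V\,\frac{\|\x^\circ\|^2}d\,\nu^-[|\ell_n|].
\]
For either label, $|\ell_n'|$ and $e^{\ell_n}$ are monotone in $Z_n$ in opposite directions. Chebyshev's association inequality gives $|\nu[\ell_n']|\le\nu^-[|\ell_n'|]$. So the integrand in \eqref{eq:cav} is bounded in $L^2$.

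\head{The limit.}Put
\[
v^-=V(1-q^-)_+,\qquad s=t_n+\omega-\frac{V-v^-}2,\qquad g=\partial_s\log P_{v^-}(y_n\mid s).
\]
By Lemma \ref{lem:proj}, $Vq^-=V-v^-+o_P(1)$, and the law of $t_n-V/2+Z_n$ under $\nu^-$ is asymptotically that of $s+\Delta_{v^-}$. The sub-Gaussian bound extends this approximation to continuous integrands of exponential growth. Gaussian integration by parts then gives
\[
\nu[\ell_n']=g+o_P(1),\qquad\nu[Z_n]=\omega+v^-g+o_P(1).
\]
The association inequality also gives $|g|\le Ce^{|\omega|}$, so these approximations hold in every $L^p$.

Next, average \eqref{eq:label} over the true law of $\xib$ given $\Dc^-$. Since $p_0$ is Lipschitz, part (i) and \eqref{eq:T2} allow us to average over $\nu^-$ instead. Thus
\[
\P\{y_n=1\mid\Dc^-,t_n,\x^\circ\}=p_{v^-}(s)+o_P(1).
\]
If the label has probability $p_{v^-}(s)$, then $g$ has mean zero and second moment $J_{v^-}(s)$. Finally, $(n/d)f(t)\to\alpha e^{-t}$ uniformly on $[-T,T]$. Integrating over $\omega$ and $t_n$ in \eqref{eq:cav}, we obtain
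\[
\E[\psi(q)q]=\E\big[\psi(q^-)\,\alpha v^-\Ic_{V,T}(v^-)\big]+o(1).
\]
Let $\Phi(q)=q-\alpha\tilde v\,\Ic_{V,T}(\tilde v)$, where $\tilde v=V(1-q)_+$. We have shown that $\E[\psi(q)\Phi(q)]\to0$. Taking $\psi$ to be $\Phi$ clipped to $[-1,1]$ gives $\Phi(q)\rP0$. By Lemma \ref{lem:scalar}(iii), $\Phi$ is continuous and strictly increasing. By \eqref{eq:fpV}, its root is $1-v/V$.\qed

\section{Proof of Theorem \ref{thm:main}}
\subsection{Achievability}
By Proposition \ref{prop:avg}, the first-stage vectors $(\ub_j)$ have level $V=1/\delta$. We first show that they yield hints with $L=2$.

Put $\bm f_j=a(\tb_j-\ub_j)/\sqrt V$. By \eqref{eq:level}, Lemma \ref{lem:basic}(ii) and exchangeability, the Gram matrix of $(\ub_1,\ub_2,\bm f_1,\bm f_2)$ tends to the identity in probability. Let $(\tilde{\bm f}_1,\tilde{\bm f}_2)$ be the last two vectors of its Gram--Schmidt orthonormalization, completed at random in degenerate cases. Then $\|\tilde{\bm f}_j-\bm f_j\|\rP0$. By rotation invariance, given $\ub$, this pair is a uniform orthonormal pair orthogonal to $\ub_1,\ub_2$.

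A pair $(\xib_1,\xib_2)$ with law (H1) has a Gram--Schmidt pair with the same conditional law, and it is also within $o_P(1)$ of that pair. Draw $\xib$ from (H1), conditioned on its Gram--Schmidt pair being $(\tilde{\bm f}_1,\tilde{\bm f}_2)$. Then (H1) and (H2) hold. The pair $(\ub,\xib)$ is a randomized function of $\tb_1,\tb_2$ and the first-stage data $(\X,\Y_1,\Y_2)$. So Lemma \ref{lem:entropy} gives (H3).

Now apply Proposition \ref{prop:post} to the second-stage samples. Since $\mb_j\perp\ub_j$,
\[
a(\w_j-\tb_j)=\sqrt V(\mb_j-\xib_j)+o_P(1),\qquad j=1,2 .
\]
Thus $(\w_j)$ has level $v(\alpha-\delta,1/\delta,T)$. Lemma \ref{lem:test} and \eqref{eq:limits} prove part (ii).\qed

\subsection{The lower bound}
Fix a sequence of pairwise schemes with advice. By fixing the best seed, we may assume that they are deterministic. Generate the teacher by \eqref{eq:genie}.

\head{Reduction to a few classes.}At the test point, let $t_j=h_{\ub_j}(\x)$ and $S(\x)=\{j:t_j>-B\}$. By Lemma \ref{lem:test} applied to $(\ub_j)$, the quantity
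\[
\eta:=\limsup\,\P\{Y\notin S(\x)\ \text{or}\ |S(\x)|>L_0\}
\]
tends to zero as $L_0\to\infty$ and then $B\to\infty$.

For $S\subset[k]$, let $Y_S=\arg\max_{j\in S}(h_j+\varepsilon_j)$. Let $\widehat Y_S$ be the class that wins all its comparisons within $S$, or $\min S$ if there is none. If the scheme is correct and $Y\in S$, then $\widehat Y_S=Y=Y_S$. Hence
\begin{equation}\label{eq:sum}
1-\P_e\le\eta+o(1)+\sum_{L=1}^{L_0}\binom kL\max_{|S|=L}\P\{S(\x)=S,\ \widehat Y_S=Y_S\}.
\end{equation}
Fix $L$, and relabel the classes so that $S=[L]$ attains the maximum. The guess $\widehat Y_S$ is a function of $\x$ and
\[
\Dc^+=\big(\X,(\ub_j,\Y_j,A_j)_{j\le L}\big).
\]

Condition on $t_1,\dots,t_L>-B$, an event of probability $(1+o(1))(e^B/k)^L$. Denote the conditional law by $\P_*$. By Lemma \ref{lem:basic}(i), we may take the $t_j+B$ to be fresh exponentials and generate $\x$ by \eqref{eq:shift}. Formula \eqref{eq:logit} holds at this point for every $j\le L$. Indeed, the additional terms $c_l\,a\ip{\tb_j-\ub_j}{\ub_l}$ with $l\neq j$ are $O_P(a/\sqrt d)$.

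\head{Removing the other classes.}Let $R=(\Dc^+,(\xib_j,t_j,\varepsilon_j)_{j\le L})$. The event $\widehat Y_S=Y_S$ is determined by $(R,\x^\circ)$. By Lemma \ref{lem:entropy}, $I((\ub_l)_{l>L};R)=O(d)$. Apply Lemma \ref{lem:hidden} with the i.i.d.\ uniform vectors $(\ub_l)$ as the teacher and with $\varepsilon=0$. It gives
\begin{equation}\label{eq:factor}
\P_*\Big\{\max_{l>L}t_l\le-B,\ \widehat Y_S=Y_S\Big\}=\exp(-e^B)\,\P_*\{\widehat Y_S=Y_S\}+o(1).
\end{equation}

\head{The Bayes error of the small problem.}Passing from $\Dc$ to $\Dc^+$ increases the expected relative entropy in Proposition \ref{prop:post}(i) by
\[
I(\xib;\Dc^+\mid\Dc)\le H(\Dc^+\mid\Dc)\le Cd/T+o(d).
\]
Here we used Lemma \ref{lem:entropy} and the bound on the length of the advice. By \eqref{eq:T2}, there is $\xib'$ with law $\bigotimes_j\nu_j$ given $\Dc^+$ such that $\E\|\xib-\xib'\|^2\le C/T+o(1)$. We take it independent of the test variables $(t,\x^\circ,\varepsilon)$. Define
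\[
Y_S'=\arg\max_{j\le L}\big(t_j-V/2+\sqrt V\ip{\xib_j'}{\x^\circ}+\varepsilon_j\big).
\]
By \eqref{eq:logit}, the vector $(h_j+\varepsilon_j)_{j\le L}$ has a limit law with a density, which does not depend on $T$. Therefore $\limsup\P_*\{Y_S'\ne Y_S\}\to0$ as $T\to\infty$.

Put $v=v(\alpha,V,T)>0$ and $s_j=t_j+\sqrt V\ip{\mb_j}{\x^\circ}-(V-v)/2$. Condition on $(\Dc^+,t,\x^\circ)$, which determines $\widehat Y_S$. The $L$ variables in the definition of $Y_S'$ are then independent. By Lemma \ref{lem:proj} and Proposition \ref{prop:post}(ii), their laws are at L\'evy distance $o_P(1)$ from those of $s_j+N_v$. For i.i.d.\ noise with a density, the most likely maximizer of $s_j+N_{v,j}$ is $\arg\max_js_j$. Proposition \ref{prop:post}(ii) also shows that $(s_j)$ converges in law to $(t_j+\Delta_{V-v,j})$.

Letting $T\to\infty$, and now writing $v=v(\alpha,V)$, we conclude that
\[
\limsup\P_*\{\widehat Y_S=Y_S\}\le a_L:=\P\Big\{\arg\max_{j\le L}s_j=\arg\max_{j\le L}(s_j+N_{v,j})\Big\},\qquad s_j=t_j+\Delta_{V-v,j}.
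\]

\head{Conclusion.}Inserting this bound and \eqref{eq:factor} in \eqref{eq:sum} gives
\[
\limsup\,(1-\P_e)\le\eta+\sum_{L\ge1}\exp(-e^B)\frac{e^{BL}}{L!}\,a_L .
\]
The sum is the probability that the two maximizers agree when $(t_j)$ is a Poisson process with intensity $e^{-t}dt$ on $(-B,\infty)$. Displacement preserves the intensity on $\R$, so the sum tends to $1-\Ec(v(\alpha,V))$ as $B\to\infty$. Let $L_0\to\infty$, then $B\to\infty$, and then $V\to\infty$. By \eqref{eq:limits}, $\liminf\P_e\ge\Ec(v_\star)$.\qed

\section{Proof of Theorem \ref{thm:free}}
\head{Upper bounds.}The bound on $\mathcal R_{\rm joint}$ was proved in Section \ref{sec:svm}. The same argument applies to a binary SVM trained on two classes. The probability that the test point belongs to one of them and is misclassified is at most $d/(n+1)$. Summing over pairs bounds $\mathcal R_{\rm pair}$.

The region of a class is an intersection of $k-1$ halfspaces, and such sets have VC dimension $O(kd\log k)$ \cite{BEHW}. The one-inclusion predictor learns a class of VC dimension $D$ with expected error $O(D/n)$ \cite{HLW}. Use its $\{0,1\}$ output as the score, and sum the errors over the $k$ classes.

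\head{Lower bound: construction.}We use the moment curve to make many pairs of classes adjacent. Split the classes into sets $\mathcal A,\mathcal B$ of sizes $\lfloor k/2\rfloor,\lceil k/2\rceil$. Take $\lfloor d/6\rfloor$ disjoint blocks of six coordinates, and set any other coordinates to zero.

Independently for each block, draw $U_0,\dots,U_k$ i.i.d.\ uniform on $[0,1]$. Put $c_m=U_m$ for $m\in\mathcal A$ and $c_m=U_m+U_0$ for $m\in\mathcal B$. On that block, class $m$ has weights $(1,m,m^2,m^3,m^4,c_m)$.

For each block and each $(j,l)\in\mathcal A\times\mathcal B$, define a segment of points supported on the block and indexed by $s\in[-2,2]$. The sixth coordinate is one, and the first five are the coefficients of the polynomial
\[
z\mapsto-(2k+5)(z-j)^2(z-l)^2+s\,\frac{z-l}{j-l}.
\]
At such a point class $j$ has score $s+c_j$, class $l$ has score $c_l\ge0$, and every other class has a negative score. So the label is $j$ above the threshold $s=c_l-c_j\in[-1,2]$, and it is $l$ below. There are $M=\lfloor d/6\rfloor\lfloor k^2/4\rfloor\ge k^2d/60$ segments. Draw $\x$ by choosing a segment and $s$ uniformly.

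\head{Lower bound: indistinguishability.}Fix a segment $(j,l)$ and let $\delta=\min\{1/2,2M/n\}$. In its block, add $\delta$ to $U_0$ and $U_j$, and subtract $\delta$ from $U_l$. This lowers the threshold of $(j,l)$ by $\delta$. It does not move the threshold of any other segment that involves $j$ or $l$. Hence the binary labels of classes $j$ and $l$ change only on an interval of probability $\delta/(4M)$.

With probability at least $1-n\delta/(4M)\ge1/2$, no training point lies in this interval. The comparison of $j$ with $l$ is then the same under both teachers. So at every test point in the interval, the scheme fails for at least one of them.

The shift preserves Lebesgue measure, and it stays in the unit cube on a set of measure $(1-\delta)^3\ge1/8$. Averaged over $U$, the error on this segment is therefore at least $\frac12\cdot\frac18\cdot\frac12\cdot\frac\delta{4M}$. Summing over the segments gives
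\[
\mathcal R_{\rm pair}\ge\frac\delta{128}\ge\frac1{4000}\min\Big\{1,\frac{k^2d}n\Big\}.
\]
This completes the proof.\qed

\end{document}
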